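# When does a team of learning automata collapse to the empty concept?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of reward-inaction automata that learns a conjunctive concept is known to have only two kinds of optimal points: the correct concept, and concepts that accept nothing. We study which kind the team reaches, for nominal attributes and small step size. From its usual initial state, the team learns under every distribution of full support if and only if the total number of values excluded by the target is at most the size of the smallest value set. The corresponding criterion is obtained for every initial state. For all other targets over value sets of bounded size, we find the least excess of negative examples that can cause failure, with its exact leading constant. For a conjunction of $k\ge3$ literals among $N$ Boolean attributes, the critical ratio of negative to positive examples is $1+(4+o(1))/(k+\sqrt{kN})$.

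**Keywords:** Learning Automata, Common Payoff Games, Concept Learning, Conservation Laws, Class Imbalance.

## 1. Introduction

A conjunctive concept lists the permitted values of each attribute. Sastry, Rajaraman and Ranjan [1] proposed learning it with one automaton per value, all the automata being rewarded when their joint hypothesis agrees with a noisy teacher. Rajaraman and Sastry [2] extended the method to linear attributes. They proved that every optimal point of the game, other than the correct concept, assigns the empty set to some attribute. They recommended rerunning the algorithm with a new random seed if this happens, and reported that no rerun was needed in their simulations.

This leaves a natural question. For which targets and distributions does the team actually go to an empty concept? A new seed helps little, since for small step sizes nearly all runs follow the same path. Failure also occurs in very simple problems. If an example consists of a fair coin toss and a fair die roll, and the target is "the die shows six", the team ends at the empty concept with probability tending to one as the step size decreases.

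We give two answers for nominal attributes. Theorem 1 describes exactly the initial states from which a target is learnt under every distribution. For the usual initial state, it says that a Boolean conjunction is always learnt if and only if it has at most two literals. Theorem 2 determines how much class imbalance the remaining targets tolerate. The tolerance tends to zero as attributes are added, even irrelevant ones. Exactly balanced classes, which were used in the synthetic experiments of [2], are always safe.

Section 2 describes the algorithm and the problem. Section 3 proves the exact criterion, and Section 4 finds the critical imbalance. Earlier work is discussed in Section 5. Section 6 works out the coin and die problem, and Section 7 concludes.

## 2. Concept learning by a team of automata

Attribute $i$, $1\le i\le N$, takes values in a set $V_i$ of size $n_i\ge2$. The target is given by nonempty *correct sets* $v_i^*\subseteq V_i$. An instance $x$ is positive if $x_i\in v_i^*$ for all $i$, and negative otherwise. Values outside the correct sets are called *excluded*. Put

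$$w_i=|V_i\setminus v_i^*|,\qquad W=\sum_iw_i,\qquad n_{\min}=\min_in_i .$$

Instances are drawn independently from a distribution $\mu$. The teacher reverses each label independently with probability $\eta<1/2$. As in [2], we assume the following.

**(A-1)** $\mu(x)>0$ for every instance $x$.

### 2.1. *The algorithm*

The automaton for value $j\in V_i$ holds a probability $p_{ij}\in(0,1)$. At each step it independently chooses $\alpha_{ij}=1$ (YES) with probability $p_{ij}$, and $\alpha_{ij}=0$ (NO) otherwise. The team classifies the next instance $x$ as positive if $\alpha_{ix_i}=1$ for all $i$. The response $\beta$ is 1 if the teacher agrees, and 0 otherwise. The update, with step size $\lambda\in(0,1)$, is

$$p_{ij}\leftarrow p_{ij}+\lambda\beta(\alpha_{ij}-p_{ij}). \tag{2.1}$$

The *standard* initial state has all $p_{ij}=1/2$. This is Algorithm-1 of [2] for nominal attributes.

The team accepts $x$ with probability $h_x(p)=\prod_ip_{ix_i}$. Define

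$$P=\sum_{x\text{ positive}}\mu(x)h_x,\qquad Q=\sum_{x\text{ negative}}\mu(x)h_x,\qquad G=P-Q .$$

The expected response is a constant plus $(1-2\eta)G$. Writing $\partial_{ij}=\partial/\partial p_{ij}$, the expected increment in (2.1) is therefore $\lambda(1-2\eta)p_{ij}(1-p_{ij})\partial_{ij}G$. Giving each step the duration $\lambda(1-2\eta)$, we obtain the usual mean equation [3],

$$\dot p_{ij}=p_{ij}(1-p_{ij})\,\partial_{ij}G. \tag{2.2}$$

Its solutions remain in the open unit cube. Multiplying $\mu$ by a constant only rescales time, so we may use unnormalized masses.

### 2.2. *Problem definition*

*Definition 1.* The team *learns* if the solution of (2.2) converges to the indicator vector of the correct values. It *collapses* if the solution converges and, for some $i$, $p_{ij}\to0$ for all $j\in V_i$.

*Definition 2.* The *imbalance* of $\mu$ is $\delta(\mu)=\mu(\text{negative})/\mu(\text{positive})-1$. The *critical imbalance* $\delta^*$ of a target is the infimum of $\delta(\mu)$ over the distributions satisfying (A-1) under which the team collapses from the standard state. If there is no such distribution, $\delta^*=\infty$.

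We wish to decide when $\delta^*$ is infinite, and to find it when it is finite.

## 3. An exact criterion for learning under every distribution

Call a linear combination $Z$ of the $h_x$ a *form*, and put $Z_{ij}=p_{ij}\partial_{ij}Z$. This is the sum of the terms of $Z$ with $x_i=j$, so $\sum_jZ_{ij}=Z$ for every $i$. We use the following notation.

- $a_{ij}=-\ln(1-p_{ij})$ and $\ell_{ij}=\ln\big(p_{ij}/(1-p_{ij})\big)$.
- $A_i=\sum_ja_{ij}$ and $A=\min_iA_i$.
- $B_J$ is the sum of $a_{ij}$ over the excluded values of the attributes in a set $J$. We write $B$ when $J$ contains all attributes.
- $\sigma_i$ and $\omega_i$ are the sums of $p_{ij}$ over the correct and the excluded values of attribute $i$, respectively. Also $s_i=\sigma_i+\omega_i$ and $r_i=\omega_i/\sigma_i$.

### 3.1. *A conservation law*

Equation (2.2) gives $\dot\ell_{ij}=\partial_{ij}G$ and $\dot a_{ij}=G_{ij}$. Hence

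$$\dot A_i=G\qquad\text{for every }i. \tag{3.1}$$

Thus the differences $A_i-A_l$ are conserved under every distribution.

*Lemma 1. If $G\ge0$ at some time, the team learns. Otherwise it collapses, and in that case $A(0)<B(0)$.*

*Proof.* Every negative instance contains an excluded value and no positive instance does. So $\dot B\le-Q$, and

$$\int_0^\infty Q\,dt\le B(0). \tag{3.2}$$

Consequently $a_{ij}(t)=a_{ij}(0)+\int_0^tP_{ij}-\int_0^tQ_{ij}$ has a limit in $[0,\infty]$, and $p(t)$ converges. Also

$$\dot G=\sum_{i,j} p_{ij}(1-p_{ij})(\partial_{ij}G)^2\ge0 .$$

This inequality is strict if $W\ge1$, because $\partial_{ij}G<0$ at an excluded value. If $W=0$, then $G>0$.

*Case 1: $G\ge0$ at some time.* Then $G$ eventually exceeds a positive constant, and every $A_i\to\infty$. The probabilities of excluded values decrease, so each attribute $l$ has a correct value $j_l$ with $p_{lj_l}\to1$.

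Given $(i,j)$, let $x$ have $x_i=j$ and $x_l=j_l$ for $l\ne i$. If $j$ is excluded, then $Q\ge\mu(x)h_x$ and (3.2) force $p_{ij}\to0$. It follows that, for correct $j$, we have $\partial_{ij}Q\to0$ and $\lim\partial_{ij}P\ge\mu(x)$. Hence $\ell_{ij}\to\infty$, and the team learns.

*Case 2: $G<0$ always.* Then $P+Q\le2Q$ is integrable and so tends to zero. Since $P+Q\ge(\min\mu)\prod_is_i$, some $s_i\to0$. Thus the team collapses and $A\to0$. By (3.1) and (3.2),

$$A(0)=\int_0^\infty(Q-P)\,dt<B(0).\qquad∎$$

To relate this to the random algorithm, fix a tolerance $\xi$. Stop a run when every probability is within $\xi$ of 0 or 1, as in [2], and return the rounded concept. Also stop, returning the empty concept, when all the probabilities of one attribute are below $\xi$.

*Lemma 2. Fix the problem and the initial state. For each sufficiently small $\xi$ there is $c>0$ such that the following holds with probability at least $1-e^{-c/\lambda}$ for all small $\lambda$. The run returns the target if the team learns, and an empty concept if it collapses.*

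*Proof.* The closure of the trajectory meets the boundary of the cube only at its limit. It is therefore at a positive distance from all vertices and faces that represent a different outcome. Take $2\xi$ smaller than this distance in the maximum norm, and take $T$ with $p(T)$ within $\xi/3$ of its limit.

Up to time $T$ there are $O(1/\lambda)$ steps, whose martingale increments are bounded by $\lambda$. By Azuma's maximal inequality and Gronwall's inequality, the run stays within $\xi/3$ of the trajectory during these steps, except with probability $e^{-c/\lambda}$. It then stops by time $T$ with the stated outcome. ∎

When the team collapses, the expected number of reruns is therefore at least $e^{c/\lambda}$.

### 3.2. *Forcing a collapse*

To prove a converse of Lemma 1, we use negative examples that reduce $B$ hardly faster than $A$. These should mostly contain just one excluded value. For a set $J$ of attributes and a small $\epsilon>0$, put

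$$Y_J=\prod_{i\in J}(\sigma_i+\epsilon\omega_i)-\prod_{i\in J}\sigma_i .$$

*Lemma 3. Given an integer $n$ and numbers $d,\bar a>0$, there are $\epsilon,\theta,c_0\in(0,1/4]$ with the following property. Let $J$ consist of at most $n$ attributes, each with at most $n$ values. Let $G=X-Y$, where $X$ and $Y=UY_J$ are forms, and $U>0$ depends only on attributes outside $J$. Suppose that at time $t_0$ we have $B_J-A\ge d$, and $A_i\le\bar a$ for all $i\in J$. Then*

$$Y_J\ge c_0\prod_{i\in J}s_i \tag{3.3}$$

*holds at $t_0$. It continues to hold on any interval $[t_0,t_1]$ on which*

$$s_i|\partial_{ij}X|\le\theta Y \tag{3.4}$$

*for all $i\in J$ and $j\in V_i$. On such an interval, $G<0$.*

*Proof.* Put $\zeta=e^{-\bar a}$ and $R=8/\zeta$. Choose $\epsilon\le1/R$ and $\theta\le\zeta/4$ so small that

$$\bar a\left(\frac{1+n\epsilon R+n\theta}{1-\theta}-1\right)\le\frac d2. \tag{3.5}$$

Condition (3.4) gives $\sum_j|X_{ij}|\le\theta Y$, and hence $G\le-(1-\theta)Y<0$. By (3.1), we then have $\int_{t_0}^{t}Y\le A(t_0)/(1-\theta)$, and $1-p_{ij}\ge\zeta$ for $i\in J$. We claim that

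$$\max_{i\in J}r_i\ge c_1:=\big(1-e^{-d/(2n^2)}\big)/n .$$

*Case 1: up to the first time at which two of the $r_i$, $i\in J$, are at least $R$.* We have

$$Y_J=\Big(\prod_{i\in J}\sigma_i\Big)\sum_{\emptyset\ne I\subseteq J}y_I,\qquad y_I=\prod_{i\in I}\epsilon r_i .$$

Let $i_0$ maximize $r_i$ over $J$. A set $I$ with $|I|\ge2$ has at least $|I|-1$ elements other than $i_0$, and deleting one of them leaves a nonempty set. Thus

$$\sum_{I\neq\emptyset}(|I|-1)y_I\le\sum_{i\in J\setminus\{i_0\}}\epsilon r_i\sum_{I\ne\emptyset}y_I\le n\epsilon R\sum_{I\ne\emptyset}y_I .$$

The term indexed by $I$ is counted $|I|$ times in $\dot B_J$. Hence $-\dot B_J\le(1+n\epsilon R+n\theta)Y$, and (3.5) gives $B_J\ge d/2$. This last bound holds at $t_0$ even without (3.4). Some excluded value in $J$ therefore has $a_{ij}\ge d/(2n^2)$, which proves the claim.

*Case 2: after that time.* It suffices to show that $\dot r_i>0$ whenever $r_i,r_l\ge R$ for distinct $i,l\in J$. Two such ratios then stay above $R>c_1$.

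Let $\Pi$ and $\Sigma$ be the products of $\sigma+\epsilon\omega$ and of $\sigma$, respectively, over $J\setminus\{i\}$. At a correct value,

$$\partial_{ij}Y=\Gamma:=U(\Pi-\Sigma)\ge U\Pi\frac{\epsilon R}{1+\epsilon R}\ge\frac{\epsilon R\,U\Pi}2 .$$

At an excluded value, $\partial_{ij}Y=\epsilon U\Pi\le2\Gamma/R$. So $Y\le s_i\Gamma$, and (3.4) gives $|\partial_{ij}X|\le\theta\Gamma$. By (2.2),

$$\frac{\dot\omega_i}{\omega_i}\ge-\Big(\frac2R+\theta\Big)\Gamma\ge-\frac{\zeta\Gamma}2,\qquad \frac{\dot\sigma_i}{\sigma_i}\le-\zeta(1-\theta)\Gamma\le-\frac{3\zeta\Gamma}4 .$$

Thus $\dot r_i>0$, and the claim is proved.

Finally,

$$Y_J=\prod_{i\in J}(\sigma_i+\epsilon\omega_i)\Big(1-\prod_{i\in J}\frac1{1+\epsilon r_i}\Big)\ge\epsilon^n\,\frac{\epsilon c_1}2\prod_{i\in J}s_i,$$

so we may take $c_0=\epsilon^{n+1}c_1/2$. ∎

### 3.3. *The criterion*

**Theorem 1.** *From an initial state $p$, the team learns under every distribution satisfying* (A-1) *if and only if*

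$$\prod_{(i,j)\text{ excluded}}(1-p_{ij})\ \ge\ \max_i\prod_{j\in V_i}(1-p_{ij}). \tag{3.6}$$

*In particular, $\delta^*=\infty$ if and only if $W\le n_{\min}$.*

*Proof.* Condition (3.6) says that $B(0)\le A(0)$. It is sufficient by Lemma 1.

Suppose $d=B(0)-A(0)>0$. Apply Lemma 3 with $J$ the set of all attributes, $U=1$, $t_0=0$ and $\bar a=\max_iA_i(0)$. Give mass $\epsilon^q$ to each instance with $q\ge1$ excluded values, and mass $c_0\theta/2$ to each positive instance. Then $G=X-Y_J$ with $X=\frac12c_0\theta\prod_i\sigma_i$.

Whenever (3.3) holds,

$$s_i|\partial_{ij}X|\le\tfrac12c_0\theta\prod_ls_l\le\tfrac12\theta Y_J .$$

So (3.4) is strict at time 0, and by Lemma 3 there can be no first time at which it becomes an equality. Hence $G<0$ always, and the team collapses.

At the standard state, $B=W\ln2$ and $A=n_{\min}\ln2$. ∎

*Remark 3.1.* The left side of (3.6) is the probability that the team's first hypothesis contains no excluded value. The right side is the largest probability that a given attribute receives the empty set.

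*Remark 3.2.* If $N\ge3$, no initial state serves all targets. Given $p$, let each correct set consist of a single value with the least $a_{ij}$. Then $B\ge\frac12\sum_iA_i>A$.

## 4. The critical imbalance

In this section the team starts from the standard state. There $G$ has the sign of $-\delta(\mu)$, so the team learns whenever $\delta(\mu)\le0$. Define

$$F=\sum_i\frac{w_i}{n_i},\qquad H=\sum_i\frac{w_i(n_i-w_i)}{n_i},\qquad M=\sum_i\Big(1-\frac1{n_i}\Big),\qquad \delta_c=\frac2{F+\sqrt{MH}} .$$

**Theorem 2.** *Fix $\bar n$. As $N\to\infty$,*

$$\delta^*=(1+o(1))\,\delta_c,$$

*uniformly over all value sets with $2\le n_i\le\bar n$ and all targets with $W>n_{\min}$. In particular, for a conjunction of $k$ literals among $N$ Boolean attributes, uniformly in $3\le k\le N$,*

$$\delta^*=\frac{4+o(1)}{k+\sqrt{kN}} .$$

We first set up some notation. Vectors are indexed by pairs $(i,j)$, a single subscript $i$ selects a block, and $|\cdot|$ is the Euclidean norm. Let

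$$\pi_{ij}=1/n_i,\qquad \chi_{ij}=w_i/n_i-\mathbf 1\{j\notin v_i^*\} .$$

Each block of $\chi$ sums to zero, and $|\chi|^2=H$. If $f$ lists the marginals of a distribution on instances, then

$$|f-\pi|^2\le M,\qquad \langle\chi,f\rangle=F-E[\text{number of excluded values}]. \tag{4.1}$$

For a nonzero form $Z$ with nonnegative coefficients, $\hat Z=(Z_{ij}/Z)$ is such a list of marginals. Put $\kappa_{ij}=(1-p_{ij})/p_{ij}$ and $\langle f,g\rangle_\kappa=\sum\kappa_{ij}f_{ij}g_{ij}$. Since $\dot p_{ij}/p_{ij}=\kappa_{ij}\dot a_{ij}$,

$$\frac d{dt}\ln Z=\langle\hat Z,\dot a\rangle_\kappa. \tag{4.2}$$

*Proof of Theorem 2.* Fix $\tau\in(0,1)$ and let $N$ be large. The positive constants $c,C$, which may change from line to line, and all asymptotic estimates depend only on $\bar n$ and $\tau$. We have $N/2\le M\le N$ and $1/2\le H\le\bar nN/4$. Hence $c/N\le\delta_c\le4/\sqrt N$.

*Part 1: the team learns if $\delta(\mu)\le(1-\tau)\delta_c$.*

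Suppose it collapses. Then $\rho=\ln(Q/P)$ is always positive, and $\rho(0)=\ln(1+\delta(\mu))<(1-\tau)\delta_c$. Let $T$ be the first time at which $\rho=(1-\tau)\delta_c$ or some $|\kappa_{ij}-1|=\tau/8$. It is finite because some $p_{ij}\to0$.

On $[0,T]$ put $e=\hat P-\hat Q$, $\psi=\hat P-\pi$ and $\gamma=1-P/Q\in(0,\rho]$. Then

$$\dot a=Q(e-\gamma\hat P),\qquad \dot\rho=-Q\langle e,e-\gamma\hat P\rangle_\kappa .$$

By (4.1), $\langle\psi,\chi\rangle=F$ and $\langle e,\chi\rangle\ge1$. In particular, $|e|\ge1/\sqrt H$. The largest eigenvalue of $\psi\chi^{\mathsf T}+\chi\psi^{\mathsf T}$ is $\langle\psi,\chi\rangle+|\psi||\chi|$, which gives Buzano's inequality

$$2\langle e,\psi\rangle\langle e,\chi\rangle\le(F+\sqrt{MH})\,|e|^2. \tag{4.3}$$

The blocks of $e$ sum to zero, so $\langle e,\hat P\rangle=\langle e,\psi\rangle\le|e|^2/\delta_c$. Therefore $\langle e,e-\gamma\hat P\rangle\ge\tau|e|^2$.

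Also $\gamma|\hat P|\le\delta_c\sqrt N\le3/\sqrt H\le3|e|$, so $|e-\gamma\hat P|\le4|e|$. Inserting the weights $\kappa$ thus changes the last inner product by at most $\tau|e|^2/2$. We obtain

$$\dot\rho\le-\frac\tau2Q|e|^2,\qquad |\dot a|\le4Q|e|\le4\sqrt H\,Q|e|^2\le-\frac{8\sqrt H}\tau\,\dot\rho .$$

Hence $\rho(T)<\rho(0)$, and

$$|a(T)-a(0)|\le\frac{8\sqrt H\,\delta_c}\tau\le\frac{16}{\tau\sqrt M}=o(1).$$

Neither condition defining $T$ can hold, which is a contradiction.

*Part 2: the team collapses for some $\mu$ with $\delta(\mu)\le(1+3\tau)\delta_c$.*

The distribution will have positive examples and two groups of negative examples. The first group nearly attains equality in (4.3) and keeps $G$ negative initially. The second has very little mass, but soon dominates the accepted examples and brings Lemma 3 into play.

*Step 1: the distribution.* Choose one correct value in each attribute and call it 0. Let $z$ be the indicator vector of these values. From now on $\psi$ and $e$ are fixed vectors, defined by

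$$\psi=z-\pi,\qquad b=\sqrt{M/H},\qquad e=\tfrac12\delta_c(\psi+b\chi).$$

Using $|\psi|^2=M$ and $\langle\psi,\chi\rangle=F$, we find

$$\langle e,\chi\rangle=1,\qquad\langle e,z\rangle=\langle e,\psi\rangle=b,\qquad|e|^2=b\delta_c. \tag{4.4}$$

Here $c\le b\le\sqrt{2N}$. The Cauchy–Schwarz inequality, applied to $\langle e,\psi\rangle$, gives $b\le M\delta_c$.

Write $e_i=e_i^+-e_i^-$ for the positive and negative parts of a block. The two parts have the same sum, which we call $\Delta_i$. The entries at excluded values are negative; let their sum in block $i$ be $-q_i$. By (4.4), $\sum_iq_i=1$. The largest entry of $e_i$ is $e_{i0}>0$, so

$$\sum_i\Delta_i\le\bar nb,\qquad\sum_i\Delta_i^2\le\bar n^2b\delta_c. \tag{4.5}$$

Every other correct value has entry $e_{i0}-\delta_c/2$. Thus either $\Delta_i=q_i$ or $\Delta_i=e_{i0}<\delta_c/2$. In both cases $\Delta_i\le1$, and we may define probability vectors

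$$f_i=e_i^++(1-\Delta_i)z_i,\qquad g_i=e_i^-+(1-\Delta_i)z_i,\qquad m_i=\tfrac12(z_i+\pi_i).$$

Then $f-g=e$, and $f_i$ is supported on correct values. Write $g_i=q_ig_i'+(1-q_i)g_i''$, where $g_i'$ and $g_i''$ are probability vectors on the excluded and the correct values respectively. Omit $g_i'$ if $q_i=0$, and take $g_i''=z_i$ if $q_i=1$. Both $f_i$ and $g_i''$ give mass at least $1-\Delta_i$ to the value 0.

Choose a set $J$ of at most $\bar n+1$ attributes that together have more than $n_{\min}$ excluded values. Take $\epsilon,\theta,c_0$ from Lemma 3 with $n=\bar n+1$, $d=1/2$ and $\bar a=\bar n\ln2$. Define

$$P=\prod_i\langle f_i,p_i\rangle,\qquad Y=K\,Y_J\prod_{i\notin J}\langle m_i,p_i\rangle,$$

$$S=\big(1+(1+\tau)\delta_c\big)\sum_iq_i\langle g_i',p_i\rangle\prod_{l\ne i}\langle g_l'',p_l\rangle .$$

Here $K$ is chosen so that the coefficients of $Y$ sum to $\tau\delta_c$. In particular, $K\ge c/N$.

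The coefficients of $P$ are masses on positive instances, and those of $S+Y$ are masses on negative instances. The imbalance is $(1+2\tau)\delta_c$. We first follow (2.2) with $G=P-S-Y$, and restore (A-1) in Step 3.

*Step 2: the initial motion.* Put $u(t)=-\int_0^tG$. Let $T$ be the first time at which one of the following holds:

$$u=N^{-1/4},\qquad \max_{i,j}|a_{ij}-\ln2|=2N^{-1/4},\qquad S/P=1+(1+\tau/2)\delta_c .$$

Before $T$ we have $\dot u=S-P+Y\ge Y$, and $Y$ is bounded away from zero. So $T$ is finite.

On $[0,T]$, uniformly, $p_{ij}=1/2+o(1)$ and $\kappa_{ij}=1+o(1)$. The share of the $i$th summand in $S$ is proportional to $q_i\langle g'_i,p_i\rangle/\langle g''_i,p_i\rangle$, and so equals $(1+o(1))q_i$. Hence every entry of $\hat P$ and $\hat S$ is $1+o(1)$ times the corresponding entry of $f$ and $g$. The same is true of $\hat Y_i$ and $m_i$ for $i\notin J$.

Put $\tilde e=\hat P-\hat S$. The entries of $f_i$ away from the value 0 sum to at most $\Delta_i$, as do those of $g_i$. Since marginals sum to one, it follows that

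$$|\tilde e_i-e_i|=o(\Delta_i),\qquad|\hat P_i-z_i|+|\hat S_i-z_i|=O(\Delta_i).$$

Writing $\sim$ for equality up to a factor $1+o(1)$, we obtain from (4.4) and (4.5)

$$\langle\tilde e,\tilde e\rangle_\kappa\sim b\delta_c,$$

$$\langle\tilde e,\hat P\rangle_\kappa\sim b,\qquad\langle\tilde e,\hat S\rangle_\kappa\sim b,\qquad\langle\tilde e,\hat Y\rangle_\kappa\sim b/2,$$

$$\langle\hat S-\hat Y,\hat P\rangle_\kappa\sim M/2,\qquad\langle\hat S-\hat Y,\hat Y\rangle_\kappa\sim M/4 .$$

Indeed, the error in the first line is $o(\sum\Delta_i^2)$. In the second it is $o(\sum\Delta_i)+O(\sum\Delta_i^2+\max\Delta_i)=o(b)$. In the third it is $o(N)+O(\sum\Delta_i+|J|)=o(N)$.

Now substitute

$$-\dot a=(S-P)\hat P-S\tilde e+Y\hat Y \tag{4.6}$$

into (4.2). This gives

$$\frac d{dt}\ln\frac SP=b\Big[(1+o(1))(S-P)-(1+o(1))\,\delta_cS+\big(\tfrac12+o(1)\big)Y\Big],$$

$$\frac d{dt}\ln\frac YS=\frac M2\Big[(1+o(1))(S-P)-(1+o(1))\frac bMS+\big(\tfrac12+o(1)\big)Y\Big].$$

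On $[0,T]$ we have $S-P\ge(1+\tau/3)\delta_cS$. Since $b/M\le\delta_c$, both brackets are at least $c(S-P+Y)=c\dot u$. So $S/P$ increases, which rules out the third condition defining $T$. Moreover,

$$S/Y\le C\delta_c^{-1}e^{-cNu}. \tag{4.7}$$

Since $dt\le du/Y$, it follows that

$$\int_0^TS|\tilde e|\,dt\le\frac{C\sqrt{b\delta_c}}{N\delta_c}\le\frac{C\sqrt M}N\le CN^{-1/2}.$$

Using $S-P\le\dot u$ until $u=N^{-1/2}$, and (4.7) afterwards, we also get $\int_0^T(S-P)\,dt\le CN^{-1/2}$. Thus (4.6) yields

$$\ln2-a_{ij}(T)=\int_0^TY\hat Y_{ij}\,dt+O(N^{-1/2}),\qquad\int_0^TY\,dt=u(T)+O(N^{-1/2}).$$

This rules out the second condition, so $u(T)=N^{-1/4}$.

For $i\notin J$ and $j\ne0$ we have $m_{i0}-m_{ij}=1/2$, and hence $a_{ij}(T)-a_{i0}(T)\sim N^{-1/4}/2$. Since $d\ell/da=1/p\ge1$, at time $T$ we have

$$\ell_{ij}-\ell_{i0}>\tfrac13N^{-1/4}\quad(i\notin J,\ j\ne0),\qquad A_i<\bar a\quad(\text{all }i). \tag{4.8}$$

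Also $B_J-A\ge\ln2-o(1)>1/2$ at time $T$.

*Step 3: the collapse.* Add a mass $\nu>0$ to every instance. Then (A-1) holds, and $G=X-Y$ with

$$X=P-S+\nu\sum_x\pm h_x,$$

where the sign is the class of $x$. Take $\nu$ sufficiently small, depending on the problem. The imbalance is then at most $(1+3\tau)\delta_c$. By continuous dependence of solutions, (4.8) and $B_J-A>1/2$ still hold at the same time $T$.

We claim that (4.8) and (3.3) together imply

$$s_i|\partial_{ij}X|\le\tfrac12\theta Y\qquad\text{for all }i,j. \tag{4.9}$$

By (4.8), all probabilities are at most $1-2^{-\bar n}$. Since $d\ln p/d\ell=1-p$, we get $p_{lj}\ge(1+cN^{-1/4})p_{l0}$ for $l\notin J$ and $j\neq0$. The vector $m_l$ gives mass at least $1/4$ to these values, and $s_l\le2\bar n\langle m_l,p_l\rangle$. Therefore, for $l\notin J$,

$$\max\big(\langle f_l,p_l\rangle,\langle g''_l,p_l\rangle\big)\le p_{l0}+\Delta_ls_l\le\big(1-cN^{-1/4}+2\bar n\Delta_l\big)\langle m_l,p_l\rangle .$$

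In each product occurring in $s_i\partial_{ij}(P+S)$, this bound applies to all but at most two factors outside $J$. Bound every remaining factor by the corresponding $s_l$. By (3.3), (4.5) and $K\ge c/N$,

$$s_i\partial_{ij}(P+S)\le CN\exp\big(-cN^{3/4}+C\sqrt N\big)\,Y\le\tfrac14\theta Y .$$

The added mass contributes at most $\nu\prod_ls_l\le C\nu N(2\bar n)^NY$. This is at most $\theta Y/4$ for small $\nu$, which proves (4.9).

Conversely, suppose that (3.4) holds for all attributes on $[T,t_1]$. Lemma 3 gives (3.3) and $G<0$ on this interval, so the $A_i$ decrease. For $i\notin J$ and $j\ne0$,

$$\frac d{dt}(\ell_{ij}-\ell_{i0})\ge\frac Y{2\langle m_i,p_i\rangle}-\frac{2\theta Y}{s_i}\ge0 .$$

So (4.8) persists, and (4.9) holds on the whole interval.

At time $T$, (3.3) holds by Lemma 3, and hence so does (4.9). By the preceding paragraph, (3.4) can never become an equality afterwards. Thus $G<0$ for all $t\ge T$. Since $G$ is nondecreasing, it is always negative, and the team collapses by Lemma 1.

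As $\tau$ was arbitrary, the two parts prove the theorem. In the Boolean case, $F=H=k/2$ and $M=N/2$. ∎

*Remark 4.1.* For any target with $W\ge1$, collapse can be prevented without knowing $\mu$ or $\eta$. Before each step, choose a label by a fair coin and discard examples until the teacher supplies that label. The expected response becomes

$$\tfrac12+\tfrac12D\,\big(E[h_x\mid x\text{ positive}]-E[h_x\mid x\text{ negative}]\big),$$

where $D=\Pr[\text{positive}\mid\text{labelled positive}]-\Pr[\text{positive}\mid\text{labelled negative}]>0$. Up to a change of time scale, the mean equation is that of a distribution with imbalance zero. The team therefore learns, by Lemma 1. The invariance of balanced accuracy under label noise used here is known; see Menon *et al.* [4].

## 5. Discussion

The closest earlier results are the descriptions of the optimal points in [1, 2], together with the local convergence theory of [3]. Our results are consistent with these. They show, however, that the empty concepts are a real obstacle to the distribution-free guarantee sought in [2], and that reducing the step size can make the proposed reruns exponentially expensive. Thathachar and Phansalkar [5] obtain global optimization by adding random perturbations to a different updating rule. Their result does not describe the outcome of (2.1).

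The conservation law (3.1) is an instance of a known principle, that homogeneous factors of a model stay balanced under a gradient flow. Du, Hu and Lee [6] prove this for Euclidean gradients, and Marcotte, Gribonval and Peyré [7] treat other metrics. What Theorem 1 adds is that this law and the single inequality (3.2) are the only obstructions to collapse that hold for all distributions.

Equation (2.2) is a replicator equation. Panageas and Piliouras [8] use invariants of such equations to compute regions of attraction in coordination games. Hirota [9] gives sufficient conditions for convergence to a strict equilibrium, which are exact for two-player, two-action coordination games. These works fix the payoffs. Theorem 1 instead identifies the intersection of the regions of attraction over all distributions of examples, for any number of automata.

Francazi, Baity-Jesi and Lucchi [10] explain an initial deterioration on the minority class under gradient descent through the angle between the gradients of the two classes. Part 1 of Theorem 2 also compares the two classes geometrically. Our threshold concerns permanent failure, and it is attained asymptotically.

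Feldman [11] proves that conjunctions cannot be learnt in polynomial time, for all distributions, from estimates of accuracy alone. That is a bound on speed for a large class of learners. The failure studied here belongs to a particular rule, and occurs on fixed small problems however much time is allowed.

## 6. A worked problem

Let attribute 1 be a fair coin and attribute 2 an independent fair die, and let the target be "the die shows six". Here $W=5$, $n_{\min}=2$ and

$$G=\tfrac1{12}\,s_1\Big(p_{26}-\sum_{j\le5}p_{2j}\Big).$$

From the standard state, the five excluded values keep a common probability $w$. Since $\dot\ell_{26}=-\dot\ell_{2j}$ for $j\le5$, we have $p_{26}=1-w$. The conservation law gives $A_2=A_1+4\ln2$, so

$$w(1-w)^5=e^{-A_2}<\frac1{16}<\frac{5^5}{6^6}.$$

The last number is the value of $w(1-w)^5$ at $w=1/6$. Hence $w$, and also its limit, exceed $1/6$. Thus $G<0$ always, and the team collapses to a point $p^\infty$ at which $s_1=0$ and $\partial_{1j}G<0$.

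For this problem we can also dispense with the stopping rule. There is a ball about $p^\infty$ in which each step of (2.1) contracts $s_1$ in conditional expectation by a factor $1-c\lambda$. The drift of every coordinate is $O(\lambda s_1)$ per step.

Given a small $\zeta>0$, the run comes within $\zeta$ of $p^\infty$ with probability tending to one as $\lambda\to0$. Follow it for $\lceil\lambda^{-3/2}\rceil$ further steps, or until it leaves the ball. The expected total absolute drift is $O(\zeta)$, and the martingale part has variance $O(\lambda^{1/2})$. By the inequalities of Markov and Doob, with probability $1-O(\zeta)-o(1)$ the run stays in the ball and ends with $s_1\le\lambda^2$.

From then on, as long as both coin automata choose NO, the hypothesis is empty and is rewarded with probability at least $1/2$. Each reward multiplies $s_1$ by $1-\lambda$. The probability that either automaton ever chooses YES again is therefore at most

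$$\lambda^2\sum_{n\ge0}(1-\lambda/2)^n=2\lambda .$$

Since $\zeta$ was arbitrary, with probability tending to one the team eventually rejects every instance for ever.

## 7. Conclusion

We have characterized the initial states from which a reward-inaction team learns a conjunctive concept under every distribution of full support. From the standard state, the condition is $W\le n_{\min}$. For all other targets over value sets of bounded size, the critical imbalance is asymptotic to $2/(F+\sqrt{MH})$. Balancing the observed labels removes the failure, even under classification noise.

These results concern nominal attributes, with the step size tending to zero for each fixed problem. The corresponding questions for linear attributes, and for step sizes that are not small relative to the problem, remain open.
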